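# How Much Can Exact Denoising Hurt in Latent Diffusion Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data and an exact score, Wu et al. (2025) proved that no step of a linear latent diffusion increases the Wasserstein distance to the data. We determine how far this statement extends. First, requiring it for every linear decoder characterizes Gaussian laws among centered, nondegenerate laws with a finite fourth moment. Second, we find the largest factor by which exact denoising can increase the error, over all data distributions and all dimensions. For linear decoders of condition number $\kappa$, this factor is $\kappa/4+O(\sqrt\kappa)$, whereas it is at most $2$ in pixel space. The matching examples are Gaussian mixtures with whitened PCA latents, built from random codes near capacity. Their error curves have about $\kappa^2/8$ local minima. The anisotropy of a linear decoder can therefore make late denoising steps arbitrarily harmful, without any estimation, discretization or reconstruction error.

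## 1. Introduction

A latent diffusion model (LDM; Rombach et al., 2022) denoises a compressed representation and then decodes it. Wu et al. (2025) observed that the last denoising steps of an LDM can lower sample quality, while their pixel-space model keeps improving. They studied this effect for Gaussian data and orthogonal linear autoencoders.

Their Proposition 4.1 has two parts. With the exact score, the Wasserstein-2 error is monotone along the backward process. With an estimated covariance it may fail to be monotone, and the proof shows that it has a single valley. In that model, any harm done by denoising comes from estimation error.

Their experiments, however, also show non-monotone curves for the *noisy autoencoder*, which encodes real data, adds noise and decodes. Its output has the law of an LDM with a perfect score. This suggests a question about the diffusion itself: if the score is exact, by how much can further denoising increase the error?

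We call the worst such factor the *rebound*, and write $\mathcal R(\kappa)$ for its value over linear decoders of condition number at most $\kappa$. Our main result is

$$
\frac{\kappa+\kappa^{-1}}4\;\le\;\mathcal R(\kappa)\;\le\;\frac\kappa4+3\sqrt\kappa+5,
\qquad\qquad 1<\mathcal R(1)\le2 .
$$

**Contributions and organization.**

- We show that monotonicity is special to Gaussian data. Every other centered, nondegenerate law with a finite fourth moment violates it for a suitably scaled whitening autoencoder (Section 4.1).
- We bound the rebound for every law with a finite second moment, independently of the dimension (Section 4.2).
- We construct examples that attain the leading constant $1/4$, and compute their whole limiting error curve (Section 5.1).
- We show that, without a bound on $\kappa$, the rebound is already unbounded in dimension two (Section 5.2).

All proofs are in the Appendix.

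## 2. Related work

**Stopping times for Gaussian data.** Besides Wu et al. (2025), Pierret and Galerne (2024) and Hurault et al. (2025) analyze the Wasserstein errors of Gaussian diffusion models, including errors from discretization or training. We remove these sources of error and let the data be arbitrary.

**Wasserstein distances along diffusions.** The Ornstein–Uhlenbeck flow is a convex gradient flow in Wasserstein space (Ambrosio et al., 2008). Such flows are self-contracted in the sense of Daniilidis et al. (2010): the distance to any *later* point decreases. This gives $\mathcal R(\kappa)\le1+\kappa$, a bound that we regard as folklore. We are not aware of a better earlier upper bound, or of a nontrivial lower bound. Our sharper estimate combines the HWI inequality of Otto and Villani (2000) with Kantorovich's matrix inequality.

Schachermayer et al. (2007) found non-monotone Wasserstein convergence in a different problem, concerning normalized sums. Chen and Niles-Weed (2020) showed that matching moments govern Wasserstein distances at large noise. Lemma B.1 is a statement of that kind.

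**Random codes.** Our main example uses two classical facts. A random code can be decoded below capacity (Shannon, 1959), and its noisy output approximates the unstructured output law above capacity (Wyner, 1975; Han and Verdú, 1993). This is the collapse transition of Biroli et al. (2024). It has been used to prove lower bounds on score queries (Xun and Price, 2026) and limits on score regularity (Gao and Jiao, 2026). Here it serves to make the diffusion almost periodic.

## 3. Notations and problem setup

**Latent diffusion models.** Let $p_0$ be a law on $\mathbb R^D$ with a finite second moment. The decoder is a matrix $A\in\mathbb R^{D\times d}$ of rank $d$, and the encoder is its pseudo-inverse $A^+$. The condition number of $A$ is the ratio of its largest and smallest singular values.

Pixel-space diffusion ($A=I_D$) and the orthogonal decoders of Wu et al. have condition number $1$. If the first $d$ principal components, with standard deviations $\sigma_1\ge\dots\ge\sigma_d$, are normalized to unit variance, the condition number is $\sigma_1/\sigma_d$.

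Write $\gamma$ for the standard Gaussian law and $\nu=A^+_\#p_0$ for the latent law. For any law $\eta$, let $\eta_t$ be the law of

$$
b_tZ+a_tG,\qquad b_t=e^{-t},\quad a_t=\sqrt{1-b_t^2},
$$

where $Z\sim\eta$ and $G\sim\gamma$ are independent. Other variance-preserving schedules are time changes of this one. The backward process with the exact score, started from $\nu_T$, has law $\nu_t$ when time $t$ remains. The horizon $T$ is arbitrary.

**Problem setup.** We study the error

$$
\mathcal E(t)=W_2(p_0,A_\#\nu_t).
$$

Throughout, $t$ is the *remaining* time, so denoising decreases $t$. For an orthogonal decoder and Gaussian data, $\mathcal E(t)^2$ is the quantity $\Delta_{d,T-t,O}(\Sigma)$ of Wu et al. Their monotonicity statement says that $\mathcal E$ is nondecreasing.

Set $W_A(\eta,\eta')=W_2(A_\#\eta,A_\#\eta')$.

**Lemma 3.1.** *For $X\sim p_0$, all $t\geq0$ and all laws $\eta,\eta'$ with finite second moments,*

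$$
\mathcal E(t)^2=W_A(\nu,\nu_t)^2+\mathbb E|X-AA^+X|^2,
\qquad
W_A(\eta_t,\eta'_t)\le e^{-t}W_A(\eta,\eta').
$$

The rebound $\mathcal R(\kappa)$ is the least constant such that

$$
\mathcal E(s)\le\mathcal R(\kappa)\,\mathcal E(t)\qquad\text{for all }0\le s\le t,
$$

for all $D$, $d$ and $p_0$, and all decoders of condition number at most $\kappa$.

By Lemma 3.1, the endpoint $t=0$ is optimal if it can be reached. The rebound is thus the largest possible gain from early stopping for a sampler that cannot go below a noise level $s$. Equivalently, it is the largest gain for a model that has learned the over-smoothed law $\nu_s$ in place of $\nu$. The reconstruction error only adds a constant to $\mathcal E^2$, so it can only damp a rebound.

## 4. Monotonicity beyond Gaussian data

### 4.1 Monotonicity characterizes Gaussian laws

We first ask which data distributions have a monotone error for every linear decoder.

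**Proposition 4.1.** *Let $p_0$ be centered, with a finite fourth moment and an invertible covariance matrix $\Sigma$.*

*(i) If $p_0$ is Gaussian, then $\mathcal E$ is nondecreasing for every decoder $A$.*

*(ii) Otherwise, let*

$$
\rho=1-\frac{W_2^2(p_0,\mathcal N(0,\Sigma))}{2\operatorname{tr}\Sigma}\in[0,1),
$$

*and take $A=c\,\Sigma^{1/2}$ with $\rho<c<1$. Then, as $t\to\infty$,*

$$
\mathcal E(t)^2=\mathcal E(\infty)^2+\Big(1-\frac\rho c\Big)(1-c^2)\operatorname{tr}(\Sigma)\,e^{-2t}+o(e^{-2t}).
$$

*In particular, $\mathcal E$ is not nondecreasing.*

In case (ii), the first denoising steps produce samples that are worse than pure noise. These steps increase the variance towards its correct value before any non-Gaussian structure appears. However, the closest law to $p_0$ of the form $\mathcal N(0,x^2\Sigma)$ has $x=\rho$, so the added variance increases the error.

For example, pixel-space diffusion is not monotone for the uniform law on $\{-\lambda,\lambda\}$ whenever $1<\lambda<\sqrt{\pi/2}$. Hence $\mathcal R(1)>1$.

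### 4.2 A dimension-free bound on the rebound

Although monotonicity fails, a weaker statement holds for all data.

**Proposition 4.2.** *Let $p_0$ have a finite second moment, and let $A$ have condition number at most $\kappa$. For $0\le s\le t$ with $t>0$,*

$$
\mathcal E(s)\le\min\Big\{1+\kappa,\ \ \frac\kappa4+3\sqrt\kappa+5,\ \ \frac2{1-e^{-t}}\Big\}\,\mathcal E(t).
$$

By the first bound, exact denoising can at most double the error in pixel space or with an orthogonal decoder. By the third, a rebound of large size $K$ requires $t=O(1/K)$. Large rebounds are therefore confined to anisotropic decoders and to the final steps.

The constant $1/4$ is the product of two factors $1/2$. If $\nu_t$ is close to $\nu$, the path is almost a closed loop, and no point of a loop is farther from its start than half its length. Kantorovich's inequality bounds the length of a suitable later loop by about $\kappa/2$ times $W_A(\nu,\nu_t)$.

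## 5. Matching examples

### 5.1 An almost periodic diffusion

For $\kappa>1$ and $u\ge0$, define

$$
F_\kappa(u)=\left(\frac{4\kappa^2u^2+(\kappa^2-1)^2\operatorname{dist}(u,\mathbb Z)^2}{\kappa^2+1}\right)^{1/2}.
$$

For large $\kappa$, this is a sawtooth of height about $\kappa/2$ above a floor that rises with slope about $2$.

**Proposition 5.1.** *Fix $\kappa>1$ and $U,\varepsilon>0$. For every sufficiently small $h>0$, and then every sufficiently large $n$, there is a centered finite Gaussian mixture $p_0$ on $\mathbb R^{2n}$ with covariance $\Sigma=\operatorname{diag}(\kappa^2I_n,I_n)$ such that, for the whitening decoder $A=\Sigma^{1/2}$,*

$$
\sup_{0\le u\le U}\left|\frac{\mathcal E(uh)}{h\sqrt n}-F_\kappa(u)\right|\le\varepsilon .
$$

The autoencoder in this example is lossless. Since $F_\kappa(1/2)/F_\kappa(1)=(\kappa+\kappa^{-1})/4$, our main result follows from Propositions 4.1, 4.2 and 5.1.

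**Corollary 5.2.** *We have $1<\mathcal R(1)\le2$ and, for all $\kappa\ge1$,*

$$
\frac{\kappa+\kappa^{-1}}4\le\mathcal R(\kappa)\le\frac\kappa4+3\sqrt\kappa+5 .
$$

*In particular, $\mathcal R(\kappa)/\kappa\to1/4$ as $\kappa\to\infty$.*

The example also rules out a general U-shape. The function $F_\kappa$ has a strict local minimum at $j(\kappa^2-1)^2/(\kappa^2+1)^2$ for every positive integer $j<(\kappa+\kappa^{-1})^2/8$. For suitable $U$ and $\varepsilon$, the curve $\mathcal E$ has at least as many local minima. The Fréchet distance between moment-matched Gaussians detects none of them, since the first two moments of the output are exact at all times.

The idea of the construction is as follows. Each component of the latent law is the same random code, corrupted by different amounts of noise in two blocks of coordinates. The noise levels form an evenly spaced chain just inside the region where the code can be decoded.

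After time $h$, each component has moved onto the next one, up to an error that lies mostly in the block to which the decoder gives little weight. At time $h/2$, it is halfway between two components in the heavily weighted block. Finally, the two ends of the chain can be joined cheaply, because a little extra noise turns both into the same Gaussian law.

### 5.2 Two dimensions suffice

In latent dimension one, every decoder has condition number $1$, so the rebound is at most $2$. One more dimension is enough to make it unbounded.

**Proposition 5.3.** *For every $K>0$, there are a law $p_0$ on $\mathbb R^2$, an invertible diagonal decoder and a time $t>0$ such that $\mathcal E(t/2)>K\,\mathcal E(t)$.*

This example relies on rare events and gives no useful control of the condition number.

## 6. Conclusion

For linear autoencoders, the monotonicity of exact denoising is a Gaussian property. For general data it holds up to a factor that depends only on the condition number of the decoder, and this factor is asymptotically $\kappa/4$. This separates pixel-space diffusion from latent diffusion with perfect scores.

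Our examples are worst cases, and we do not claim that their mechanism explains the curves observed on images. The exact value of $\mathcal R(1)$ and the order of $\mathcal R(\kappa)-\kappa/4$ remain open.

# Appendix

## A. Standard facts on the Ornstein–Uhlenbeck flow

Let $\nu$ have a finite second moment. For $t>0$, put $f_t=d\nu_t/d\gamma$ and

$$
H(t)=\int\log f_t\,d\nu_t,\qquad
\mathcal J(t)=\int\nabla\log f_t\,(\nabla\log f_t)^\top d\nu_t,\qquad
I(t)=\operatorname{tr}\mathcal J(t).
$$

These quantities are finite. Let $A$ be symmetric positive definite and let $0<t\le t'$. We use the following facts (Otto and Villani, 2000; Ambrosio et al., 2008, Chapters 8–11).

**(F1) Dissipation.** We have $H(t)-H(t')=\int_t^{t'}I(r)\,dr$ and $\mathcal J(t')\preceq\mathcal J(t)$. The second statement follows from Jensen's inequality and the identity $\nabla P_rf=e^{-r}P_r\nabla f$, where $(P_r)$ is the Ornstein–Uhlenbeck semigroup.

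**(F2) Speed.** The continuity equation for $A_\#\nu_r$ has velocity $-A\nabla\log f_r$, so

$$
W_A(\nu_t,\nu_{t'})\le\int_t^{t'}\sqrt{\operatorname{tr}(A^2\mathcal J(r))}\,dr.
$$

**(F3) HWI inequality.**

$$
H(t)-H(t')\le W_A(\nu_t,\nu_{t'})\sqrt{\operatorname{tr}(A^{-2}\mathcal J(t))}.
$$

This is the usual inequality for the two laws $A_\#\nu_t$ and $A_\#\nu_{t'}$, with the log-concave reference law $A_\#\gamma$.

**(F4) Evolution variational inequality.** Integrated with comparison point $\nu_t$, it gives, for $0\le s\le t$,

$$
W_2^2(\nu_s,\nu_t)+2\int_0^s\big(H(r)-H(t)\big)\,dr\le W_2^2(\nu,\nu_t).
$$

## B. Proofs of results

### B.1 Proof of Lemma 3.1

The matrix $\Pi=AA^+$ is the orthogonal projection onto the range of $A$. For $X'$ in that range,

$$
|X-X'|^2=|X-\Pi X|^2+|\Pi X-X'|^2.
$$

Every coupling of $\Pi X$ and $X'$ extends to a coupling of $X$ and $X'$, which proves the identity. For the contraction, apply the same noise $G$ to both coordinates of an optimal coupling. ∎

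### B.2 Proof of Proposition 4.1

**Lemma B.1.** *If $\eta$ is centered, with identity covariance and a finite fourth moment, then $W_2(\eta_t,\gamma)=o(e^{-2t})$ as $t\to\infty$.*

*Proof.* Write $a=a_t$, $b=b_t$ and $Y_t=bY+aG$, with $Y\sim\eta$. Tweedie's formula gives

$$
\nabla\log\frac{d\eta_t}{d\gamma}(Y_t)=\frac{b^2}{a^2}\Big(b^{-1}\mathbb E[Y\mid Y_t]-Y_t\Big).
$$

By (F2) on $[t,\infty)$, it suffices to show that the term in parentheses tends to $0$ in $L^2$.

Let $Y'$ be an independent copy of $Y$, and put $V=(Y-Y')/2$. Then $\mathbb E[Y\mid Y_t]=2\,\mathbb E[V\mid Y_t]$. Given the unordered pair $\{Y,Y'\}$, the sign of $V$ is uniform. Conditioning first on this pair and on $Y_t$, Bayes' formula yields

$$
b^{-1}\mathbb E[Y\mid Y_t]=\mathbb E\Big[\frac{2V}b\tanh\Big(\frac b{a^2}\langle V,bV+aG\rangle\Big)\,\Big|\,Y_t\Big].
$$

The integrand converges pointwise to $2VV^\top G$. Since $|\tanh(x^2+y)|\le|x|+|y|$, its norm is at most $2|V|^2(1+|G|)/a$. The convergence therefore holds in $L^2$. Also, $Y_t\to G$ in $L^2$. It remains to prove that $\mathbb E[QG\mid Y_t]\to0$ in $L^2$, where $Q=2VV^\top-I$.

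The matrix $Q$ is centered, square-integrable and independent of $G$. We can thus approximate $QG$ in $L^2$ by $\tilde Qg(G)$, where $\tilde Q$ is a bounded centered function of $(Y,Y')$ and $g$ is bounded and continuous. We have $g(G)-g(Y_t)\to0$ in $L^2$. Moreover, the conditional law of $Y_t$ given $(Y,Y')$ tends to $\gamma$ in total variation. Hence $\mathbb E[\tilde Q\mid Y_t]\to0$ in $L^1$, and also in $L^2$ by boundedness. This proves the lemma. ∎

**Proof of (i).** Let $B_0$ be the covariance of $A_\#\nu$. The covariance of $A_\#\nu_t$ is $B=B_0+a_t^2(AA^\top-B_0)$, and

$$
W_A(\nu,\nu_t)^2=\operatorname{tr}B_0+\operatorname{tr}B-2\operatorname{tr}\big[(B_0^{1/2}BB_0^{1/2})^{1/2}\big].
$$

The trace of the matrix square root is concave. The right-hand side is thus a nonnegative convex function of $a_t^2$ that vanishes at $0$, so it is nondecreasing. Lemma 3.1 concludes. This is the convexity argument of Wu et al., in matrix form.

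**Proof of (ii).** By the definition of $\rho$, the largest value of $\mathbb E\langle X,X'\rangle$ over couplings of $p_0$ and $\mathcal N(0,\Sigma)$ is $\rho\operatorname{tr}\Sigma$. Hence, for $x>0$,

$$
W_2^2(p_0,\mathcal N(0,x^2\Sigma))=(1+x^2-2\rho x)\operatorname{tr}\Sigma. \tag{1}
$$

Let $\eta=\Sigma^{-1/2}_\#p_0$ and $c_t^2=c^2+(1-c^2)b_t^2$. Then

$$
A_\#\nu_t=(c_t\Sigma^{1/2})_\#\eta_r,\qquad\text{where }e^{-r}=b_t/c_t.
$$

By Lemma B.1, this law is within distance $o(b_t^2)$ of $\mathcal N(0,c_t^2\Sigma)$. The derivative of (1) with respect to $x^2$ at $x=c$ is $(1-\rho/c)\operatorname{tr}\Sigma$, which gives the expansion. Its coefficient is positive, so $\mathcal E(t)$ exceeds its limit for all large $t$. ∎

### B.3 Proof of Proposition 4.2

Each of the three constants is at least $1$. By Lemma 3.1, it suffices to bound $W_A(\nu,\nu_s)$ in terms of

$$
\epsilon=W_A(\nu,\nu_t).
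$$

Replacing $A$ by a multiple of $(A^\top A)^{1/2}$, we may assume that $A$ is symmetric with spectrum in $[\kappa^{-1},1]$. Then $W_A\le W_2\le\kappa W_A$.

**First bound.** By (F1) and (F4), $W_2(\nu_s,\nu_t)\le W_2(\nu,\nu_t)\le\kappa\epsilon$. The triangle inequality gives $W_A(\nu,\nu_s)\le(1+\kappa)\epsilon$.

**Third bound.** Since $\gamma$ is stationary, contraction gives $W_A(\nu,\gamma)\le\epsilon+e^{-t}W_A(\nu,\gamma)$ and $W_A(\nu,\nu_s)\le2W_A(\nu,\gamma)$. The bound follows.

**Second bound.** Put $\Lambda=(\kappa+\kappa^{-1})/2$ and

$$
v(r)=\sqrt{\operatorname{tr}(A^2\mathcal J(r))},\qquad v^*(r)=\sqrt{\operatorname{tr}(A^{-2}\mathcal J(r))}.
$$

For $x\in[\kappa^{-2},1]$, we have $\kappa x+(\kappa x)^{-1}\le2\Lambda$. This gives Kantorovich's inequality

$$
v(r)\,v^*(r)\le\tfrac12\big(\kappa\,v(r)^2+\kappa^{-1}v^*(r)^2\big)\le\Lambda I(r). \tag{2}
$$

By (F1), $H(r)-H(t)\ge(t-r)I(t)$ for $r\le t$. Taking $s=t$ in (F4) yields

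$$
t\sqrt{I(t)}\le W_2(\nu,\nu_t)\le\kappa\epsilon. \tag{3}
$$

Contraction gives $W_A(\nu_r,\nu_{r+t})\le\epsilon$ for every $r\geq 0$. For $r>0$, (F1) and (F3) then give

$$
t\,I(r+t)\le H(r)-H(r+t)\le\epsilon\,v^*(r). \tag{4}
$$

Fix an integer $m\ge2$. We claim that some $j\in\{1,\dots,m+1\}$ satisfies

$$
t\,v(jt)\le4^{1/m}\Lambda\epsilon. \tag{5}
$$

If $I((m+1)t)\le I(t)/4$, take $j=m+1$. Since $v\le\sqrt I$, inequality (3) gives $t\,v(jt)\le\kappa\epsilon/2\le\Lambda\epsilon$.

Otherwise, $I((m+1)t)>0$, and some $j\le m$ satisfies $I(jt)\le4^{1/m}I((j+1)t)$. Multiplying (4) at $r=jt$ by $v(jt)$ and applying (2), we obtain

$$
t\,v(jt)\,I((j+1)t)\le\epsilon\Lambda I(jt)\le4^{1/m}\Lambda\epsilon\,I((j+1)t).
$$

This proves (5).

Since $v$ is nonincreasing, (F2) gives both

$$
W_A(\nu_{jt},\nu_{jt+s})\le s\,v(jt)
\qquad\text{and}\qquad
W_A(\nu_{jt},\nu_{jt+s})\le\epsilon+(t-s)\,v(jt),
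$$

the second by passing through $\nu_{(j+1)t}$. Averaging bounds this distance by $(\epsilon+t\,v(jt))/2$. In addition, $W_A(\nu,\nu_{jt})\le j\epsilon$ and $W_A(\nu_s,\nu_{jt+s})\le j\epsilon$. Therefore

$$
W_A(\nu,\nu_s)\le\Big(2m+\frac52+\frac\Lambda2\,4^{1/m}\Big)\epsilon
\le\Big(\frac\Lambda2+\frac\Lambda m+2m+\frac52\Big)\epsilon,
$$

where we used $4^x\le1+2x$ on $[0,1/2]$. Choose $m=\lfloor\sqrt\kappa\rfloor+1$. Since $\Lambda\le\kappa$ and $\Lambda/2\le(\kappa+1)/4$, the last factor is at most $\kappa/4+3\sqrt\kappa+5$. ∎

### B.4 Proof of Proposition 5.1

Write points of $\mathbb R^{2n}$ as $z=(z^1,z^2)$ with $z^i\in\mathbb R^n$, and let $A=\operatorname{diag}(\kappa I_n,I_n)$. On $\mathbb R^2$, use the norm $\|x\|^2=\kappa^2x_1^2+x_2^2$, and put $\mathbf 1=(1,1)$.

Draw a codebook $\xi_1,\dots,\xi_N$ of $N=2^n$ independent standard Gaussian vectors in $\mathbb R^{2n}$. For $\theta\in\Omega=(0,\pi/2)^2$, let $\pi_\theta$ be the law, given the codebook, of

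$$
Z=\big(\cos\theta_1\,\xi_J^1+\sin\theta_1\,G^1,\ \ \cos\theta_2\,\xi_J^2+\sin\theta_2\,G^2\big).
$$

Here $J$ is uniform on $\{1,\dots,N\}$ and $G\sim\gamma$, independently. The diffusion preserves this family:

$$
(\pi_\theta)_t=\pi_{\Phi_t\theta},\qquad\text{where }\cos(\Phi_t\theta)_i=e^{-t}\cos\theta_i .
$$

In particular, each angle moves at a speed equal to its cotangent. Put $S(\theta)=\sin\theta_1\sin\theta_2$.

**Lemma B.2.** *Fix $\delta>0$. Each of the following holds with probability tending to one over the codebook as $n\to\infty$. The parameters in (b) and (c) do not depend on $n$.*

*(a) For all $\theta,\theta'\in\Omega$, we have $W_A(\pi_\theta,\pi_{\theta'})\le(1+\delta)\|\theta-\theta'\|\sqrt n$.*

*(b) If $S(\theta)>1/2$, then $W_A(\pi_\theta,\gamma)\le\delta\sqrt n$.*

*(c) Let $\Theta,\Theta'\subset\Omega$ be finite and let $r>0$. Suppose that, for all $\theta\in\Theta$ and $\theta'\in\Theta'$,*

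$$
\|\theta-\theta'\|\ge r,\qquad\theta+r\mathbf 1\in\Omega,\qquad S(\theta+r\mathbf 1)<1/2.
$$

*Then the uniform mixtures of the laws $\pi_\theta$ over $\Theta$ and over $\Theta'$ are at $W_A$-distance at least $(2\sin(r/2)-\delta)\sqrt n$.*

*Proof of (a).* Use the same $J$ and $G$ for both laws. The mean squared displacement in block $i$ is

$$
(\cos\theta_i-\cos\theta_i')^2\,\frac1N\sum_j|\xi_j^i|^2+(\sin\theta_i-\sin\theta_i')^2\,n .
$$

With probability tending to one, both empirical averages are at most $(1+\delta)n$. The displacement is then at most $(1+\delta)n(\theta_i-\theta_i')^2$.

*Proof of (b).* We follow the classical soft covering argument. Let $\ell(\xi,z)$ be the density, relative to $\gamma$, of $Z$ given its codeword $\xi$. Then $\mathbb E_\xi\,\ell(\xi,z)=1$, and $d\pi_\theta/d\gamma=N^{-1}\sum_j\ell(\xi_j,\cdot)$.

Under the joint law of a Gaussian codeword $\xi$ and its output $Z$, the variable $\log\ell(\xi,Z)$ is a sum of $n$ i.i.d. terms with mean $-\log S(\theta)$. Choose $\beta$ with $1/S(\theta)<\beta<2$, and split $\ell$ according to whether $\ell\le\beta^n$. For each $z$, the lower part has variance at most $\beta^n$. Consequently,

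$$
\mathbb E\|\pi_\theta-\gamma\|_1\le(\beta/2)^{n/2}+2\,\mathbb P\big(\ell(\xi,Z)>\beta^n\big)\longrightarrow0 .
$$

Take a maximal coupling of $\pi_\theta$ and $\gamma$. Averaged over the codebook, both marginals are standard Gaussian and have fourth moment $O(n^2)$. The Cauchy–Schwarz inequality gives $\mathbb E\,W_A(\pi_\theta,\gamma)^2=o(n)$, and Markov's inequality concludes.

*Proof of (c).* Choose $\zeta>0$ so small that $r'=r-2\zeta\|\mathbf 1\|$ is positive and the last two hypotheses hold with $r+\zeta$ in place of $r$. Call a draw $(\theta,J,Z)$ from either mixture *typical* if both conditions below hold.

1. For $i=1,2$, we have $\big||Z^i|/\sqrt n-1\big|\le\zeta$ and $|\angle(Z^i,\xi_J^i)-\theta_i|\le\zeta$.
2. There are no $j\ne J$ and $\vartheta\in\Theta$ such that $\angle(Z^i,\xi_j^i)\le\vartheta_i+r+\zeta$ for both $i=1,2$.

We first average over the codebook. Condition 1 holds with probability tending to one, by the law of large numbers. For condition 2, each $\xi_j$ with $j\ne J$ is independent of $Z$. A spherical cap of angle $\alpha\le\pi/2$ in $\mathbb R^n$ has normalized area at most $(\sin\alpha)^{n-1}$, because its convex hull lies in a ball of radius $\sin\alpha$. Thus condition 2 fails with probability at most

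$$
2^n\sum_{\vartheta\in\Theta}S\big(\vartheta+(r+\zeta)\mathbf 1\big)^{n-1}\longrightarrow0 .
$$

By Markov's inequality, with probability tending to one over the codebook, typical draws have mass $1-o(1)$ under both mixtures.

Now take typical draws $(\theta,J,Z)$ and $(\theta',J',Z')$ from the first and second mixtures. Put $\alpha_i=\angle(Z^i,Z'^i)$. We claim that $\|\alpha\|\ge r'$.

If $J=J'$, the triangle inequality for angles gives $\alpha_i\ge|\theta_i-\theta'_i|-2\zeta$, and the claim follows. If $J\ne J'$, apply condition 2 to the second draw, with $j=J$ and $\vartheta=\theta$. For some $i$,

$$
\theta_i+r+\zeta<\angle(Z'^i,\xi_J^i)\le\alpha_i+\theta_i+\zeta .
$$

Hence $\|\alpha\|\ge\alpha_i>r$, which proves the claim.

Scale $\alpha$ down to a vector of norm $r'$. Its coordinates are then at most $r'$. The function $x\mapsto2\sin(x/2)$ is increasing and concave on $[0,\pi]$, so

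$$
\frac{|A(Z-Z')|}{\sqrt n}
\ge\big\|\big(2\sin(\alpha_i/2)\big)_{i=1,2}\big\|-2\zeta\|\mathbf 1\|
\ge2\sin(r'/2)-2\zeta\|\mathbf 1\| .
$$

The two mixtures therefore put mass $1-o(1)$ on sets that are separated by this normalized distance. Taking $\zeta$ small proves (c). ∎

**The latent law.** Let

$$
w=\frac{\kappa^2-1}{\kappa^2+1}\,(1,-1).
$$

This is the orthogonal projection of $\mathbf 1$ onto the line $x_1+x_2=0$, for the inner product associated with $\|\cdot\|$. We have

$$
\|w\|^2=\frac{(\kappa^2-1)^2}{\kappa^2+1},\qquad\|\mathbf 1-w\|^2=\frac{4\kappa^2}{\kappa^2+1}.
$$

Pythagoras' theorem gives

$$
F_\kappa(u)=\min_{p\in\mathbb Z}\|u\mathbf 1-pw\|, \tag{6}
$$

and the minimum is attained at an integer nearest to $u$.

Choose an integer $L>U+1+\max_{[0,U]}F_\kappa$, and let $M=L^3$. With $\theta^*=(\pi/4,\pi/4)$, define

$$
\theta^{(k)}=\theta^*+h(kw-L\mathbf 1),\qquad\nu=\frac1M\sum_{k=1}^M\pi_{\theta^{(k)}} .
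$$

We take $L$ large, then $h$ small, then $n$ large. Constants in $O(\cdot)$ may depend on $L$, $U$ and $\kappa$. For $u\in[0,U]$ and bounded $x$, Taylor expansion gives

$$
\Phi_{uh}\theta^{(k)}=\theta^{(k)}+uh\mathbf 1+O(h^2),
\qquad
S(\theta^*+hx)=\frac12+\frac h2(x_1+x_2)+O(h^2). \tag{7}
$$

Put $\widehat F(u)=W_A(\nu,\nu_{uh})/(h\sqrt n)$. For small $h$, all the angles move at speed at most $2$. By Lemma B.2(a) and the joint convexity of $W_A^2$, the function $\widehat F$ is $4\|\mathbf 1\|$-Lipschitz on $[0,U]$, with probability tending to one. By (6), $F_\kappa$ is $\|\mathbf 1\|$-Lipschitz. Both vanish at $0$, so it suffices to compare them on a fixed finite grid of points $u>0$.

**Lower estimate.** Fix $0<\delta<F_\kappa(u)$. We apply Lemma B.2(c) with

$$
\Theta=\{\theta^{(k)}\}_{k\le M},\qquad\Theta'=\{\Phi_{uh}\theta^{(k)}\}_{k\le M},\qquad r=h\,(F_\kappa(u)-\delta).
$$

For small $h$, the separation hypothesis follows from (6) and (7). Since $w_1+w_2=0$, we also have

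$$
S(\theta^{(k)}+r\mathbf 1)=\tfrac12+h\,(F_\kappa(u)-\delta-L)+O(h^2)<\tfrac12 .
$$

Consequently,

$$
\widehat F(u)\ge F_\kappa(u)-\delta-O(h^2)-o(1),
$$

where $o(1)$ tends to zero in probability as $n\to\infty$.

**Upper estimate.** Let $p\le U+1$ be an integer nearest to $u$. For $k\le M-p$, match the component $\Phi_{uh}\theta^{(k)}$ of $\nu_{uh}$ with the component $\theta^{(k+p)}$ of $\nu$. By (6), (7) and Lemma B.2(a), their distance is at most $(F_\kappa(u)+O(h)+o(1))\,h\sqrt n$.

There remain $p$ components on each side. By (7), adding $(L+1)h\mathbf 1$ to any of their parameters gives a point where $S>1/2$. By Lemma B.2(a) and (b), each remaining component is therefore within distance $((L+1)\|\mathbf 1\|+o(1))\,h\sqrt n$ of $\gamma$. Match these components arbitrarily, and apply the triangle inequality through $\gamma$. Joint convexity gives

$$
\widehat F(u)^2\le\big(F_\kappa(u)+O(h)\big)^2+\frac{4(U+1)(L+1)^2\|\mathbf 1\|^2}{L^3}+o(1).
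$$

The middle term tends to zero as $L\to\infty$. Together, the two estimates show that $\sup_{[0,U]}|\widehat F-F_\kappa|\le\varepsilon/2$ with probability tending to one, for large $L$ and small $h$.

**Exact whitening.** Let $\mu$ and $C$ be the mean and covariance of $\nu$. Each first or second moment of $\nu$ is an average of $N$ independent terms with bounded variance, and its expectation is the corresponding moment of $\gamma$. Since $n^2/N\to0$, we have $|\mu|^2+\|C-I\|_F^2\to0$ in probability.

Let $\tilde\nu$ be the image of $\nu$ under $z\mapsto C^{-1/2}(z-\mu)$. It is a centered finite Gaussian mixture with identity covariance, and

$$
W_2^2(\nu,\tilde\nu)\le|\mu|^2+\|C^{1/2}-I\|_F^2\longrightarrow0 .
$$

By contraction, replacing $\nu$ by $\tilde\nu$ changes $W_A(\nu,\nu_t)$ by at most $2\kappa W_2(\nu,\tilde\nu)$, uniformly in $t$. For large $n$, some codebook satisfies all these estimates. The law $p_0=A_\#\tilde\nu$ then has the required properties. ∎

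### B.5 Proof of Proposition 5.3

The example combines two known ideas. The Ornstein–Uhlenbeck semigroup has almost periodic orbits in $L^1(\gamma)$, as is reflected in its $L^1$ spectrum (Davies and Simon, 1986). A strongly anisotropic transport cost forces one coordinate to be matched exactly (Carlier et al., 2010). We prove what we need directly.

Fix $t\in(0,1/4)$ and an integer $M$. On $\mathbb R$, let

$$
\eta=\frac1M\sum_{k=1}^M\mathcal N(Le^{kt},1).
$$

Diffusing for time $t$ shifts the index $k$ by one, so $\|\eta-\eta_t\|_1\le2/M$. On the other hand, $\|\eta-\eta_{t/2}\|_1\to2$ as $L\to\infty$.

Take $L$ large, truncate $d\eta/d\gamma$ at a high level, and divide by that level. Since $P_r$ is a contraction of $L^1(\gamma)$, we obtain a function $f:\mathbb R\to[0,1]$ with $m=\int f\,d\gamma>0$ and

$$
\|f-P_tf\|_{L^1(\gamma)}\le\frac{3m}M,\qquad\|f-P_{t/2}f\|_{L^1(\gamma)}\ge m .
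$$

Let $Y\sim\gamma$ and, given $Y$, let $B$ be Bernoulli with parameter $f(Y)$. Let $p_0$ be the law of $(\lambda Y,B)$, and take $A=\operatorname{diag}(\lambda,1/\lambda)$. The output at time $r$ is

$$
(\lambda Y_r,\ b_rB+a_rG'/\lambda),\qquad Y_r=b_rY+a_rG,
$$

with $G,G'$ independent standard Gaussians. It is within $L^2$-distance $r\sqrt m+1/\lambda$ of $(\lambda Y_r,B)$. By reversibility, $Y_r\sim\gamma$ and $\mathbb P(B=1\mid Y_r)=P_rf(Y_r)$.

We claim that, as $\lambda\to\infty$,

$$
W_2^2\big(\operatorname{Law}(\lambda Y,B),\operatorname{Law}(\lambda Y_r,B)\big)\longrightarrow\|f-P_rf\|_{L^1(\gamma)} .
$$

For the upper bound, keep the first coordinate fixed and couple the Bernoulli variables maximally. For the lower bound, view the optimal couplings as couplings of the fixed laws of $(Y,B)$ and $(Y_r,B)$. They form a tight family. Their cost is at most $1$, so the first coordinates agree under any weak limit. Under such a coupling, the Bernoulli variables differ with probability at least $\|f-P_rf\|_{L^1(\gamma)}$. This proves the claim.

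For large $\lambda$, it follows that

$$
\mathcal E(t)\le\sqrt m\,\big(\sqrt{3/M}+2t\big),\qquad\mathcal E(t/2)\ge\sqrt m\,(1-2t).
$$

Taking $t$ small and $M$ large gives $\mathcal E(t/2)>K\,\mathcal E(t)$. ∎
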